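# CLT and $\mathbb L^q$ errors for the kernel forecast in Gaussian functional regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

The functional kernel estimator is usually studied at a fixed curve, whereas a forecast evaluates it at the next curve of the same α-mixing sequence. We determine the mixing rate that this substitution requires. The data are identically distributed, with Gaussian curves, bounded responses, a Lipschitz regression operator and small ball conditions on pairs of curves. The bandwidth is set by its expected number of neighbours. For Brownian curves in $L^2$, a kernel with $K(1)>0$ and $\alpha(k)=\mathrm O(e^{-(\log k)^b})$, the usual confidence interval is valid at the next curve, for all such sequences and all undersmoothing bandwidths, if and only if $b\geqslant 5/4$. For the Epanechnikov kernel the threshold is $9/8$. For $b>1$ and $\mathrm O(\log n)$ neighbours we also find the exact order of the worst $\mathbb L^q$ error. The sequences that give the lower bounds are not stationary.

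**Résumé**

**Loi limite et erreurs $\mathbb L^q$ de la prévision à noyau pour des courbes gaussiennes.** On évalue l'estimateur à noyau en la courbe suivante d'une suite α-mélangeante équidistribuée, non nécessairement stationnaire. Sous les hypothèses ci-dessus, on détermine, pour des courbes browniennes, la vitesse de mélange qui garantit le niveau des intervalles de confiance, ainsi que l'ordre de la plus grande erreur $\mathbb L^q$.

## 1. Introduction

Let $Y=r(X)+\epsilon$ with $\mathbb E[\epsilon\mid X]=0$, where $Y$ is real and $X$ belongs to a separable Hilbert space $E$. As in Delsol [5], the pairs $(X_i,Y_i)$ all have the law of $(X,Y)$ and may be dependent. Stationarity is not assumed. The kernel estimator of Ferraty and Vieu [10] is

$$\hat r(x)=\frac{\sum_{i=1}^nY_iK_i(x)}{\sum_{i=1}^nK_i(x)},\qquad K_i(x)=K\Big(\frac{\|X_i-x\|}{h_n(x)}\Big),\qquad \frac00=0 .$$

For a fixed $x$, [5] gives its asymptotic law, confidence intervals and $\mathbb L^q$ errors under α-mixing. The forecast of $Y_{n+1}$, however, is $\hat r(X_{n+1})$. *Do these conclusions remain true at $x=X_{n+1}$?*

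For Gaussian curves the answer depends on the mixing rate, and the threshold lies strictly between the arithmetic and geometric scales. The obstruction comes from the edge of the kernel. The next curve can be placed so that the observations just inside its ball tend to have positive errors, and this dependence is almost invisible to the α-mixing coefficients.

## 2. Notation and main assumptions

Let $\mu$ be the law of $X$, and put

$$F_x(h)=\mathbb P(\|X-x\|\leqslant h),\qquad \sigma^2(x)=\mathbb E[\epsilon^2\mid X=x],\qquad N=\log n .$$

Fix $M\geqslant1$ and $0<\nu\leqslant1$. The model satisfies:

$$\mu\text{ is centred Gaussian with full support and covariance eigenvalues }\lambda_j\asymp j^{-\gamma},\ \gamma>1,\tag{1}$$

$$|Y|\leqslant M,\quad r\text{ is }M\text{-Lipschitz},\quad \sigma^2\text{ is continuous},\quad\sigma^2\geqslant1/M.\tag{2}$$

Brownian motion in $L^2[0,1]$ has $\gamma=2$. The kernel vanishes outside $[0,1]$. On $[0,1]$ it is of one of two types, indexed by an integer $p$:

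$$p=0:\ K\text{ is continuous and non-increasing, }K(1)>0;\qquad p\geqslant1:\ K(t)=(1-t^2)^p.\tag{3}$$

The first type corresponds to the kernels of [5], and $p=1$ is the Epanechnikov kernel. The bandwidth is defined by the expected number $m=m_n$ of neighbours:

$$nF_x(h_n(x))=m_n,\qquad m_n\to\infty,\qquad m_n=\mathrm O(N^{\gamma-1}).\tag{4}$$

We shall see that $h_n(x)^2\asymp N^{1-\gamma}$ for typical $x$. Thus (4) is the bandwidth assumption of [5], and $m_n=\mathrm o(N^{\gamma-1})$ is its undersmoothing condition.

Let $\alpha(k)$ be the supremum of $|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|$ over all $i$, all events $A$ determined by the pairs up to time $i$, and all events $B$ determined by the pairs from time $i+k$ on. Fix a non-decreasing function $a\geqslant0$, not identically zero, with $a(t^2)=\mathrm O(a(t))$ as $t\to\infty$. We assume that

$$\alpha(k)\leqslant Mk^{-a(k)},\tag{5}$$

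and that, for all $i\ne j$, all balls $B$ and all $h>0$,

$$\mathbb P(X_i\in B,\ X_j\in B)\leqslant M\mu(B)^{1+\nu},\qquad \mathbb P(\|X_i-X_j\|\leqslant h)\leqslant MF_0(h)^\nu.\tag{6}$$

The first inequality is the condition on $\Theta_2$ in [5], taken uniformly in the centre. The second keeps the most recent curves out of the ball around $X_{n+1}$. Both hold for independent curves, the second by Anderson's inequality.

Let $\mathcal P$ be the class of sequences satisfying (2), (5) and (6) for given $\mu,a,M,\nu$. **Assumptions (1), (3) and (4) are in force throughout.** A constant $a$ means arithmetic mixing. The positive results require slightly more:

$$a(n)^\gamma/\log\log n\to\infty.\tag{7}$$

Finally, $W$ is a standard normal variable, and

$$s=\gamma(p+1),\qquad M_j(x)=\frac nm\mathbb E[K_1(x)^j],\qquad Z_n(x)=\frac{M_1(x)\sqrt m}{\sigma(x)\sqrt{M_2(x)}}\big(\hat r(x)-r(x)\big).$$

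All proofs are in the Appendix.

## 3. Asymptotic normality at the next curve

**Theorem 3.1.** *Assume* (7) *and* $m_n=\mathrm o(N^{\gamma-1})$.

(i) *If*
$$m_n=\mathrm o\big(a(n)^{2s}\big),\tag{8}$$
*then $Z_n(X_{n+1})\to\mathcal N(0,1)$ in law for every sequence in $\mathcal P$.*

(ii) *If* (8) *fails and $m_n=\mathrm O(N)$, there is a sequence in $\mathcal P$ such that $Z_n(x)\to\mathcal N(0,1)$ for $\mu$-almost every $x$, but $Z_n(X_{n+1})\not\to\mathcal N(0,1)$.*

**Remark.** The restriction $m_n=\mathrm O(N)$ is automatic when $\gamma\leqslant2$. In all our counterexamples the curves are independent, and each $\epsilon_i$ is a symmetric sign independent of $(X_1,\dots,X_i,\epsilon_1,\dots,\epsilon_{i-1})$. So $r(X_{n+1})$ is the conditional mean of $Y_{n+1}$ given everything observed.

## 4. Confidence intervals for the forecast

Let $\hat\sigma^2=\sum Y_i^2K_i/\sum K_i-\hat r^2$ and fix $z>0$. With this variance estimator, Corollary 4.1 of [5] leads to the interval with endpoints

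$$\hat r(x)\pm z\,\hat\sigma(x)\frac{\sqrt{\sum_iK_i(x)^2}}{\sum_iK_i(x)} .$$

Let $I_n$ be this interval at $x=X_{n+1}$. We call it *valid* if $\mathbb P(r(X_{n+1})\in I_n)\to\mathbb P(|W|\leqslant z)$ for every sequence in $\mathcal P$.

**Corollary 4.1.** *Assume $m_n=\mathrm o(N^{\gamma-1})$ and $m_n=\mathrm O(N)$.*

(i) *Under* (7)*, $I_n$ is valid if and only if* (8) *holds.*

(ii) *With or without* (7)*, if $m_n/\max(a(n)^\gamma,\log\log n)^{2p+2}\to\infty$, then $\liminf_n\mathbb P(r(X_{n+1})\in I_n)=0$ for some sequence in $\mathcal P$.*

**Corollary 4.2.** *Let $X$ be Brownian motion in $L^2[0,1]$, and let* (5) *read $\alpha(k)\leqslant Me^{-c(\log k)^b}$ with $c>0$ and $b\geqslant1$. Then $I_n$ is valid for every $m_n\to\infty$ with $m_n=\mathrm o(\log n)$ if and only if*

$$b\geqslant1+\frac1{4(p+1)} .$$

In particular, no arithmetic rate suffices for any of the kernels (3).

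## 5. Exact order of the $\mathbb L^q$ errors

For $q\geqslant1$ put $\mathcal R_{n,q}=\big(\mathbb E|\hat r(X_{n+1})-r(X_{n+1})|^q\big)^{1/q}$.

**Theorem 5.1.** *For every $q\geqslant1$ there are $c,C>0$ such that the following hold for large $n$.*

(i) *Under* (7)*,* $\ \sup_{\mathcal P}\mathcal R_{n,q}\leqslant C\big(m_n^{-1/2}+a(n)^{-s}\big)$.

(ii) *If $m_n=\mathrm O(N)$,* $\ \sup_{\mathcal P}\mathcal R_{n,q}\geqslant c\big(m_n^{-1/2}+\max(a(n)^\gamma,\log\log n)^{-p-1}\big)$.

*Hence, when both assumptions hold,*

$$\sup_{\mathcal P}\mathcal R_{n,q}\asymp m_n^{-1/2}+a(n)^{-\gamma(p+1)} .$$

(iii) *Under the assumptions of Theorem* 3.1(i)*, $\mathbb E|Z_n(X_{n+1})|^q\to\mathbb E|W|^q$. If also $p=0$, then*
$$\mathcal R_{n,q}^q\sim m_n^{-q/2}\,\mathbb E[\sigma(X)^q]\,\mathbb E|W|^q .$$

For example, take Brownian curves, $K(1)>0$ and $m_n\asymp\log n$. Independent data give an error of order $(\log n)^{-1/2}$. Under the mixing rate of Corollary 4.2 with $b>1$, the worst error has order $(\log n)^{-\min(1/2,\,2b-2)}$. Under arithmetic mixing of any order it is at least $c/\log\log n$.

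## 6. Conclusions and perspectives

Kernel forecasting from α-mixing curves goes back to [8]. The limit theorems of [5], [6] and [13] concern a fixed curve. Convergence rates such as those of [9] and [14] do not give a limit law at a random curve. For parametric time series, the difference between forecasting the observed path and an independent copy is studied in [11] and [1].

Under β-mixing one can simply replace $X_{n+1}$ by a copy independent of the distant past. For α-mixing variables in a Hilbert space no such coupling is available in general [3]. Moreover, β-mixing is restrictive here. If the $X_i'$ are independent with law $\mu$ and $0<\rho<1$, the stationary autoregression $X_{i+1}=\rho X_i+\sqrt{1-\rho^2}X'_{i+1}$ is geometrically α-mixing. It is not β-mixing, because the law of $(X_i,X_j)$ is singular with respect to $\mu\otimes\mu$. The results above measure what the lack of coupling costs.

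Two questions remain open. Our counterexamples act at sparse times, and we do not know whether stationarity lowers the threshold. We also have no upper bound matching Theorem 5.1(ii) when (7) fails.

## Appendix. Proofs

Throughout, $n$ is large. The constants $c,C>0$ may depend on the fixed parameters and on the order of the moments considered. They do not depend on $n$, on $x$ or on the sequence in $\mathcal P$. We write $\|\cdot\|_J$ for the $\mathbb L^J$ norm, and $X'$ for a curve of law $\mu$ independent of the data. The assumptions on $a$ give $a(n)\leqslant N^C$, and $a(n^\delta)\geqslant c_\delta a(n)$ for every $\delta>0$.

### A.1. Small balls around a typical curve

The following estimates are of a standard kind; compare [7].

**Lemma A.1.** (a) *For each integer $L\geqslant1$ there is a set $S_L$ with $\mu(S_L)\geqslant1-e^{-L}$ that splits into at most $e^{CL}$ Borel cells of squared diameter at most $CL^{1-\gamma}$.*

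(b) *For every $C'>0$ there is $c>0$ with $F_0(C'N^{(1-\gamma)/2})\leqslant n^{-c}$.*

(c) *There are a constant $C_0$ and sets $G_n$ with $\mu(G_n^c)\leqslant n^{-c}$, eventually containing $\mu$-almost every point, with the following property. Put $\kappa=C_0N^\gamma$. For $x\in G_n$ put $v_n=h_n(x)^2$ and $\Phi(v)=F_x(\sqrt v)$. Then $v_n\asymp N^{1-\gamma}$ and*

$$n\Phi(v)\leqslant me^{-c\kappa(v_n-v)}\ \ (v\leqslant v_n),\qquad n\Phi(v)\leqslant me^{\min(\kappa(v-v_n),N)}\ \ (v\geqslant v_n),\tag{9}$$

$$\Phi'\leqslant\kappa\Phi\ \text{ a.e. on }[v_n/2,\infty),\qquad n\Phi'\geqslant c\kappa m\ \text{ a.e. on }[v_n-1/\kappa,v_n].\tag{10}$$

*Proof.* (a) Write the coordinates of $X$ as $\sqrt{\lambda_j}\xi_j$, with $\xi_j$ independent standard normal variables. For $C$ large, Chernoff's bound shows that

$$S_L=\Big\{\sum_j\min\big(1,(L/j)^\gamma\big)\xi_j^2\leqslant CL\Big\}$$

has measure at least $1-e^{-L}$. Let $\rho^2=C'L^{1-\gamma}$ with $C'$ large. On $S_L$, the coordinates beyond $L$ have norm at most $\rho$, and the first $L$ lie in the ellipsoid with semi-axes $\rho(L/j)^{\gamma/2}$. By comparison of volumes, this ellipsoid is covered by $3^L(L^L/L!)^{\gamma/2}\leqslant e^{CL}$ balls of radius $\rho$.

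(b) Bounding the density of the first $d$ coordinates by its maximum gives, for every $x$,

$$F_x(\sqrt v)\leqslant(Cvd^{\gamma-1})^{d/2}.\tag{11}$$

Take $d=\lfloor c'N\rfloor$ with $c'$ small.

(c) Gaussian measures are log-concave [2], so $\log F_x$ is concave and increasing. Hence so is $\ell=\log\Phi$. We have $-N\leqslant\ell(v_n)\leqslant-N/2$, and (11) with $d=\lceil N\rceil$ gives $v_n\geqslant cN^{1-\gamma}$.

With $C$ as in (a), let $S_L'$ be the union of the cells of mass at least $e^{-(C+1)L}$. Then $\mu(S'_L)\geqslant1-2e^{-L}$, and $\ell(CL^{1-\gamma})\geqslant-(C+1)L$ for $x\in S'_L$. Set $G_n=S'_{\lfloor c_1N\rfloor}\cap S'_{\lceil C_1N\rceil}$. By the Borel–Cantelli lemma in $L$, almost every $x$ is eventually in $G_n$.

For $c_1$ small, $\ell\geqslant-N/4$ at a point of order $N^{1-\gamma}$. So $v_n\leqslant CN^{1-\gamma}$ and, by concavity, $\ell'\geqslant cN^\gamma$ on $(0,v_n]$. For $C_1$ large, $\ell(v_n/4)\geqslant-CN$, so $\ell'\leqslant C_0N^\gamma$ on $[v_n/2,\infty)$. These slope bounds and $\Phi\leqslant1$ give (9) and (10). ∎

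For $x\in G_n$ we rescale the weights to $\Delta_i(x)=(\kappa v_n)^pK_i(x)$. This changes neither $\hat r$, $Z_n$ nor $I_n$. By (9) and (10),

$$0\leqslant\Delta_i(x)\leqslant CN^p,\qquad n\mathbb E[\Delta_i(x)^j]\asymp m\quad\text{for each }j\geqslant1.\tag{12}$$

### A.2. Smoothing the kernel

Let $10\log N\leqslant R\leqslant N^C$ and $\omega=R\kappa$. We smooth the kernel at scale $1/\omega$ in the squared distance. To offset the exponential growth in (9) we use a product of sinc functions, a classical device [12]:

$$\Pi(t)=\prod_{j=1}^{\lceil N\rceil}\operatorname{sinc}^2\Big(\frac{et}{jR}\Big),\qquad w(t)=(1+|t|)^{-p-2}e^{-\min(|t|/R,N)},$$

where $\operatorname{sinc}t=\sin t/t$. The function $\Pi$ is the characteristic function of a variable bounded by $6(\log N)/R$. Every factor with $j\leqslant|t|/R$ is at most $e^{-2}$, so

$$1-Ct^2/R^2\leqslant\Pi(t)\leqslant e^{2-2\min(|t|/R,N)}.\tag{13}$$

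For $x\in G_n$ and $0\leqslant u\leqslant v_n$ we have

$$n\,\mathbb E\,w\big(\omega(\|X-x\|^2-u)\big)\leqslant Cm/R.\tag{14}$$

Indeed, squared distances below $v_n/2$ contribute at most $me^{-cN}$. Above $v_n/2$ we have $n\Phi'(v)\leqslant\kappa me^{\min(\kappa|v-u|,N)}$. This exponential cancels the one in $w$, leaving at most $C\kappa m/\omega$.

**Lemma A.2.** *For $x\in G_n$ there are real functions $\tilde g_x$ and $f_x$, each of the form $v\mapsto\int_{|\xi|\leqslant C\omega}c_x(\xi)e^{\mathrm i\xi v}\,\mathrm d\xi$ with $|c_x|\leqslant N^C$, such that*

$$\big|\Delta_i(x)-\tilde g_x(\|X_i-x\|^2)\big|\leqslant CR^{-p}f_x(\|X_i-x\|^2),$$

$$0\leqslant f_x(v)\leqslant Ce^{-\min(\kappa(v-v_n)_+,N)},\qquad n\mathbb Ef_x(\|X-x\|^2)\leqslant Cm/R.$$

*Proof.* Let $\varphi_0$ be the probability density proportional to $\operatorname{sinc}^{2p+4}(t)\,\Pi(t)$. By (13), $\varphi_0\leqslant Cw^2$. Its Fourier transform is supported in $[-2p-5,2p+5]$.

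Choose $c_1,\dots,c_{p+1}$ with $\sum_lc_ll^{-j}=1_{\{j=0\}}$ for $0\leqslant j\leqslant p$, and put $\varphi(t)=\sum_lc_l\,l\varphi_0(lt)$. Then $|\varphi|\leqslant Cw^2$, and $\int P\varphi=P(0)$ for polynomials $P$ of degree at most $p$. Also $w*\varphi_0\asymp w$, because $w(t)w(t')\leqslant w(t-t')\leqslant w(t)/w(t')$.

By (3), $\Delta_i(x)=g_x(\|X_i-x\|^2)$, where

$$g_x(v)=1_{\{v\geqslant-1\}}\int\big(\kappa(u-v)\big)_+^p\,\pi_x(\mathrm du).$$

Here $t_+^0=1_{\{t\geqslant0\}}$, and $\pi_x$ is a positive measure on $[0,v_n]$ of mass $K(0)$. Define

$$\tilde g_x(v)=\int g_x(v-t/\omega)\varphi(t)\,\mathrm dt,\qquad f_x(v)=\int(w*\varphi_0)\big(\omega(v-u)\big)\pi_x(\mathrm du).$$

Fourier inversion gives the stated form. The bounds on $f_x$ follow from $w*\varphi_0\asymp w$ and (14).

Now fix $v\geqslant0$ and $u\in[0,v_n]$, and put $t_0=\omega(v-u)$. The contribution of $u$ to $g_x(v-t/\omega)$ is $R^{-p}(t-t_0)_+^p1_{\{t\leqslant\omega(v+1)\}}$. For $|t|<|t_0|$ this equals the polynomial $R^{-p}(t-t_0)^p1_{\{t_0\leqslant0\}}$, whose value at $0$ is the contribution of $u$ to $g_x(v)$. Elsewhere the two differ by at most $R^{-p}(2|t|)^p$. The error is therefore at most

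$$CR^{-p}\int_{|t|\geqslant|t_0|}|t|^pw(t)^2\,\mathrm dt\leqslant CR^{-p}w(t_0).$$

Integrating with respect to $\pi_x$ finishes the proof. ∎

### A.3. Moments at a fixed curve

**Lemma A.3.** *Assume* (7) *and let $x\in G_n$. Let $\zeta_i=\zeta(X_i,Y_i)$, where either $|\zeta_i|\leqslant C\Delta_i(x)$ or $\zeta_i=f_x(\|X_i-x\|^2)$. For each $J$ and every $n'\leqslant n$, the $J$-th moment of $\sum_{i\leqslant n'}\zeta_i$, centred or not, differs by $\mathrm O(n^{-c})$ from its value for independent pairs.*

*Proof.* We have $|\zeta_i|\leqslant N^C$ and $\mathbb E|\zeta_i|\leqslant N^C/n$. The ball around $x$ with squared radius $v_n+\nu N/(4\kappa)$ has mass at most $mn^{-1+\nu/4}$. Outside this ball, $|\zeta_i|\leqslant Cn^{-\nu/4}$. So (6) gives

$$\mathbb E|\zeta_i\zeta_j|\leqslant N^Cn^{-1-\nu/4}\qquad(i\neq j).$$

Expand the $J$-th power. Sort each tuple of indices and cut it into clusters at the gaps larger than $g=\lceil n^{\nu/(8J)}\rceil$. Replacing each expectation by the product of the expectations of its clusters costs at most $n^JN^C\alpha(g)$ in total. This is negligible because $a(g)\to\infty$.

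If every cluster consists of one index, possibly repeated, the product is the same as for independent pairs. For the remaining tuples, sum over the positions of each cluster separately. Any cluster contributes at most $N^C$, and one containing two distinct indices contributes at most

$$N^Cng^{J-1}n^{-1-\nu/4}\leqslant N^Cn^{-\nu/8}.$$

These tuples are thus negligible, and the same bound holds for independent pairs. Centring does not affect the conclusion, since the mean is at most $N^C$. ∎

### A.4. Passage to the next curve

We use an inequality of Dehling and Philipp [4]. If $U,V$ are bounded random elements of a real separable Hilbert space and their σ-fields have mixing coefficient $\alpha$, then

$$|\mathbb E\langle U,V\rangle-\langle\mathbb EU,\mathbb EV\rangle|\leqslant10\,\alpha\,\|U\|_\infty\|V\|_\infty.\tag{15}$$

By (6) and Lemma A.1, there is $\delta\in(0,1)$ with $\mathbb P(X_{n+1}\in G_n,\ K_i(X_{n+1})\neq0)\leqslant n^{-2\delta}$ for all $i\leqslant n$. From now on $n'=n-\lceil n^\delta\rceil$. The event

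$$\Omega_n=\{X_{n+1}\in G_n,\ \ K_i(X_{n+1})=0\text{ for }n'<i\leqslant n\}$$

has probability at least $1-n^{-c}$.

**Lemma A.4.** *Assume* (7)*. For each $J$ there is $\eta>0$ such that the following holds with $R=\eta a(n)^\gamma$. Let*

$$\Psi(x)=U\,b(x)\exp\Big(\mathrm i\sum_{l=1}^j\xi_l\|x-X_{i_l}\|^2\Big),\qquad j\leqslant J,\quad i_l\leqslant n',\quad|\xi_l|\leqslant C\omega,$$

*where $U$ depends on the first $n'$ pairs, $b$ is Borel and $|U|,|b|\leqslant1$. Then*

$$|\mathbb E\Psi(X_{n+1})-\mathbb E\Psi(X')|\leqslant Cn^{-ca(n)}.$$

*Proof.* Let $L=\lceil\omega^{1/\gamma}\rceil=\lceil(\eta C_0)^{1/\gamma}Na(n)\rceil$. Restricting the $j+1$ curves to $S_L$ changes each expectation by at most $(J+1)e^{-L}$. There are at most $e^{CL}$ ways to assign cells to these curves. Fix one, and choose points $x_0,y_1,\dots,y_j$ in the respective cells. The identity

$$\|x-y\|^2=\|x-y_l\|^2+\|y-x_0\|^2-\|x_0-y_l\|^2-2\langle x-x_0,y-y_l\rangle$$

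shows that the corresponding piece of $\Psi$ equals

$$U'b'(x)\,e^{\mathrm i\langle x-x_0,V\rangle},\qquad V=-2\sum_l\xi_l(X_{i_l}-y_l).$$

Here $U'$ and $b'$ have the same properties as $U$ and $b$, and include the indicators of the cells. On these cells, $\sup\|x-x_0\|\cdot\sup\|V\|\leqslant C\omega L^{1-\gamma}\leqslant CL$.

Expand the exponential and write $\langle x-x_0,V\rangle^k=\langle(x-x_0)^{\otimes k},V^{\otimes k}\rangle$. Apply (15) to each term, separating the real and imaginary parts of $U'$ and $b'$. The two expectations of this piece differ by at most $40\,\alpha(\lceil n^\delta\rceil)\sum_k(CL)^k/k!$. Altogether,

$$|\mathbb E\Psi(X_{n+1})-\mathbb E\Psi(X')|\leqslant Ce^{-L}+Ce^{CL-cNa(n)},$$

with $c$ and $C$ independent of $\eta$. Take $\eta$ small. ∎

Let $b_n$ be Borel functions with $|b_n|\leqslant C$ on $G_n$. Define, for $x\in G_n$,

$$T_1(x)=b_n(x)\sum_{i\leqslant n'}\epsilon_i\Delta_i(x),\qquad T_2(x)=\sum_{i\leqslant n'}\big(\Delta_i(x)-\mathbb E\Delta_i(x)\big).$$

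These sums, and the similar ones below, are set to zero outside $G_n$. Put $d_n=1+m\,a(n)^{-s}$.

**Proposition A.5.** *Under* (7)*, for $T\in\{T_1,T_2\}$ and each integer $J\geqslant1$,*

$$\|T(X_{n+1})\|_J\leqslant C(\sqrt m+d_n),\qquad|\mathbb ET(X_{n+1})^J-\mathbb ET(X')^J|\leqslant Cd_n(\sqrt m+d_n)^{J-1}.$$

*Proof.* Take $R$ from Lemma A.4 for the order $2J$. By (7) it is admissible in Section A.2. Let $\tilde T$ be $T$ with $\Delta_i(x)$ replaced by $\tilde g_x(\|X_i-x\|^2)$, the centring term being unchanged. Let $D(x)=\sum_{i\leqslant n'}f_x(\|X_i-x\|^2)$. Then $|T-\tilde T|\leqslant CR^{-p}D$.

Lemma A.3 and Rosenthal's inequality for independent variables give

$$\|T(X')\|_{2J}\leqslant C\sqrt m,\qquad R^{-p}\|D(X')\|_{2J}\leqslant CR^{-p}(1+m/R)\leqslant Cd_n.$$

Hence $\|\tilde T(X')\|_{2J}\leqslant C(\sqrt m+d_n)$.

By Lemma A.2, each power of $\tilde T$ or $D$ of order at most $2J$ is an integral of functions $\Psi$, with total weight at most $n^C$. By Lemma A.4, its expectations at $X_{n+1}$ and at $X'$ differ by $\mathrm o(1)$. The bounds on $D$ and $\tilde T$ therefore hold at $X_{n+1}$ too. So $\|T-\tilde T\|_{2J}\leqslant Cd_n$ at both points, and Hölder's inequality gives the result. ∎

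### A.5. Proofs of the positive results

Below, functions of $x$, including $\mathbb E\Delta_1(x)$, are evaluated at $X_{n+1}$ unless stated otherwise.

*Theorem 5.1(i).* Put $\rho_n=m^{-1/2}+a(n)^{-s}$. By (12), Proposition A.5 and Markov's inequality, the event $\Omega_n\cap\{|T_2|\leqslant n'\mathbb E\Delta_1/2\}$ fails with probability $\mathrm O(\rho_n^J)$ for every $J$. On this event $\sum\Delta_i\geqslant cm$, and

$$\hat r-r=\frac{\sum_{i\leqslant n'}\epsilon_i\Delta_i}{\sum_{i\leqslant n'}\Delta_i}+\mathrm O\big(N^{(1-\gamma)/2}\big).\tag{16}$$

The remainder is $\mathrm O(m^{-1/2})$ by (4). Off the event, $|\hat r-r|\leqslant2M$. Proposition A.5 with $b_n=1$ now gives $\mathcal R_{n,q}\leqslant C\rho_n$. The bound on $T_2$ also shows that

$$\sum_i\Delta_i\big/(n\mathbb E\Delta_1)\to1\quad\text{in probability}.\tag{17}$$

*Theorem 3.1(i).* Take $b_n=(\sigma^2\,n\mathbb E[\Delta_1^2]/m)^{-1/2}$. For independent pairs and $x\in G_n$, the variable $T_1(x)/\sqrt m$ is centred, and its cumulant of order $j\geqslant2$ is $\mathrm O(m^{1-j/2})$. By continuity of $\sigma$, its variance tends to $1$ for almost every $x$.

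Lemma A.3 and dominated convergence show that the moments of $T_1(X')/\sqrt m$ tend to those of $W$. Under (8), $d_n=\mathrm o(\sqrt m)$, so Proposition A.5 gives the same limits at $X_{n+1}$. Thus $T_1/\sqrt m\to\mathcal N(0,1)$. By (16), (17) and $m=\mathrm o(N^{\gamma-1})$, we have $Z_n=T_1/\sqrt m+\mathrm o_{\mathbb P}(1)$.

*Theorem 5.1(iii).* Since $M_1^2\leqslant M_2$, we have $|Z_n|\leqslant\sqrt{Mm}\,|\hat r-r|$. By part (i) and (8), the right side is bounded in every $\mathbb L^J$. This gives the first limit.

If $p=0$, (9) yields $M_j\to K(1)^j$ uniformly on $G_n$. Repeat the moment argument with $b_n=1/K(1)$. It shows that $\sqrt m(\hat r-r)$ tends in law to $\sigma(X)W$, with $X$ and $W$ independent. Uniform integrability gives the second assertion.

*Sufficiency in Corollary 4.1(i).* The kernel $K^2$ also satisfies (3), so (17) holds for $\Delta_i^2$. The bound on $T_1$ also holds with $Y_i^2-\mathbb E[Y_i^2\mid X_i]$ in place of $\epsilon_i$. Since $r^2+\sigma^2$ is continuous, it follows that $\hat\sigma^2/\sigma^2\to1$ in probability. Slutsky's lemma and Theorem 3.1(i) conclude. ∎

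### A.6. The unfavourable sequences

Assume now that $m=\mathrm O(N)$, but not (7). Put $R=A\max(a(n)^\gamma,\log N)$ and $\omega=R\kappa$, where the constant $A$ is chosen below.

**Step 1: a profile without low frequencies.** Choose a smooth function $\psi_1$ supported in $[-1,1]$, with $|\psi_1|\leqslant1/2$, that is non-negative and not identically zero on $[-1,0]$. By adjusting it on $(0,1)$ and rescaling, we make its moments of orders $0,\dots,p$ vanish.

Let $\chi$ be a real Schwartz function whose Fourier transform is $1$ on $[-2,2]$, and let $\chi_\tau(t)=\tau\chi(\tau t)$ for $0<\tau<1$. Taylor's formula gives $|\psi_1*\chi_\tau(t)|\leqslant C\tau^{p+2}(1+\tau|t|)^{-p-2}$. Hence

$$\int|t|^p\,|\psi_1*\chi_\tau(t)|\,\mathrm dt\leqslant C\tau.\tag{18}$$

Set

$$\psi=(\psi_1-\psi_1*\chi_\tau)\,\Pi,\qquad H(x,y)=1_{G_n}(x)\,\psi\big(\omega(\|x-y\|^2-h_n(x)^2)\big).$$

We claim that, for $\tau$ small and all $x\in G_n$,

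$$n\,\mathbb E[H(x,X_1)\Delta_1(x)]\geqslant cmR^{-p-1}.\tag{19}$$

With $t=\omega(v-v_n)$, we have $g_x(v)\asymp R^{-p}|t|^p$ on $[0,v_n]$. By (10) and (13), the term $\psi_1\Pi$ contributes at least $cmR^{-p-1}$. By (9), (10) and (18), the other term contributes at most $C\tau mR^{-p-1}+N^Ce^{-cN}$ in absolute value. These constants do not depend on $\tau$ or $A$, which proves (19).

Fix such a $\tau$, small enough that $|\psi|\leqslant1$, and take $A\geqslant10/\tau$. Multiplication by $\Pi$ convolves the Fourier transform with a probability measure on $[-\tau,\tau]$. So $\hat\psi$ vanishes on $[-\tau,\tau]$, and $\int|\hat\psi|\leqslant C$. Also $|\psi|\leqslant Cw$, so (14) gives

$$n\sup_x\int H(x,y)^2\mu(\mathrm dy)\leqslant Cm/R\leqslant N.\tag{20}$$

**Step 2: the operator norm of $H$.** On $L^2$ of the standard normal law, the kernel $(t,t')\mapsto e^{\mathrm iutt'}$ has operator norm at most $|u|^{-1/2}$. This follows from Plancherel's theorem, since the normal density is at most $(2\pi)^{-1/2}$.

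On $L^2(\mu)$, the kernel $e^{-2\mathrm i\omega\xi\langle x,y\rangle}$ factorises over the coordinates, with $|u_j|=2\omega|\xi|\lambda_j$. If $|\xi|\geqslant\tau$, at least $c\omega^{1/\gamma}$ coordinates have $|u_j|\geqslant e^2$. The remaining factor is a kernel of modulus one and has norm at most $1$. The whole operator thus has norm at most $e^{-c\omega^{1/\gamma}}$.

By Fourier inversion, $H$ is an integral of such kernels against $\hat\psi(\xi)\,\mathrm d\xi/2\pi$, each multiplied by a function of $x$ and a function of $y$ bounded by one. Therefore

$$\|H\|_{\rm op}\leqslant Ce^{-c\omega^{1/\gamma}}\leqslant Cn^{-cR^{1/\gamma}}.$$

Fix $A$ so large that $\beta_n:=n\|H\|_{\rm op}\leqslant n^{-a(n)-1}$.

**Step 3: one block.** Let $X_1,\dots,X_{n+1}$ be independent with law $\mu$. Given them, let $\epsilon'_1,\dots,\epsilon'_n$ be independent signs with means $H(X_{n+1},X_i)$.

Let $Q$ be the law of $n$ independent curves together with $n$ independent symmetric signs, and put $\mathcal S'=(X_i,\epsilon'_i)_{i\leqslant n}$. With respect to $\mu\otimes Q$, the pair $(X_{n+1},\mathcal S')$ has density $\prod_i(1+\epsilon'_iH(x,y_i))$. For a Borel set $B\subset E$,

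$$\int_B\prod_i\big(1+\epsilon'_iH(x,y_i)\big)\mu(\mathrm dx)-\mu(B)=\sum_{I\neq\emptyset}\ \prod_{i\in I}\epsilon'_i\int_B\prod_{i\in I}H(x,y_i)\,\mu(\mathrm dx).$$

The terms on the right are orthogonal in $L^2(Q)$. In each term, use the operator norm in one variable $y_i$ and (20) in the others. The squared norm of the sum is then at most

$$\|H\|_{\rm op}^2\sum_{j\geqslant1}\binom nj(N/n)^{j-1}\leqslant ne^N\|H\|_{\rm op}^2=\beta_n^2 .$$

Consequently, for all measurable $B$ and $B'$,

$$|\mathbb P(X_{n+1}\in B,\ \mathcal S'\in B')-\mu(B)Q(B')|\leqslant\beta_n.\tag{21}$$

So the mixing coefficient between $\mathcal S'$ and $X_{n+1}$ is at most $2\beta_n$. Given $X_{n+1}$, the pairs of $\mathcal S'$ are independent. Hence the coefficient between any initial segment of $\mathcal S'$ and all the remaining variables is also at most $2\beta_n$.

By (21) with $B=E$, the law of $\mathcal S'$ is within $\beta_n$ of $Q$ in total variation. A maximal coupling, conditionally on $X_1,\dots,X_n$, gives signs $\epsilon_i$ such that $(X_i,\epsilon_i)_{i\leqslant n}$ has law exactly $Q$ and $\mathbb P(\epsilon\neq\epsilon')\leqslant\beta_n$. Add an independent symmetric sign $\epsilon_{n+1}$ and set $Y_i=\epsilon_i$. Then $r=0$ and $\sigma=1$, and every mixing coefficient of this block is at most $5\beta_n\leqslant n^{-a(n)}$.

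**Step 4: the forecast in this block.** Condition on $X_{n+1}=x\in G_n$. By (12), $\sum\Delta_i$ and $\sum\Delta_i^2$ are equivalent in probability to their means. The sum $\sum\epsilon'_i\Delta_i$ has independent terms and variance $(1+\mathrm o(1))n\mathbb E[\Delta_1^2]$, and it satisfies Lyapunov's condition uniformly in $x$. Its mean is at least $cmR^{-p-1}$ by (19). This mean is also $\mathrm o(m)$, by (20) and the Cauchy–Schwarz inequality. Thus $\hat\sigma^2\to1$ in probability, and

$$Z_n(X_{n+1})=(1+\mathrm o_{\mathbb P}(1))\big(W_n+\theta_n(X_{n+1})\big),\qquad\theta_n\geqslant c\sqrt m\,R^{-p-1},\tag{22}$$

where the conditional law of $W_n$ tends to $\mathcal N(0,1)$ uniformly over $x\in G_n$.

**Step 5: an infinite sequence.** From any infinite set of integers, choose large $n_1<n_2<\cdots$ with $n_{j-1}+1\leqslant\sqrt{n_j}$, and put $n_0=-1$. Construct independent blocks as above for $n=n_1,n_2,\dots$. From the $j$-th block keep the indices $n_{j-1}+2,\dots,n_j+1$.

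The resulting curves are independent, so (6) holds. The past up to time $i$ and the future from time $i+k$ are dependent only through a block containing both $i$ and $i+k$. For such a block $k\leqslant n_j$, and its coefficients are at most $n_j^{-a(n_j)}\leqslant k^{-a(k)}$. So the sequence belongs to $\mathcal P$.

At $n=n_j$, the probability that a discarded curve of block $j$, or a curve kept from an earlier block, is a neighbour of $X_{n+1}$ is at most $2m/\sqrt n$. Hence (22) holds along $(n_j)$.

Deleting the indices $n_j+1$ leaves an independent sequence of pairs. At a fixed $x$, the deleted pairs affect $\hat r(x)$ with probability tending to zero. By (12) and Lyapunov's theorem, $Z_n(x)\to\mathcal N(0,1)$ for almost every $x$.

### A.7. Proofs of the negative results

*Theorem 3.1(ii) and necessity in Corollary 4.1(i).* Under (7), $R^{p+1}\asymp a(n)^s$. If (8) fails, choose $(n_j)$ along which $\theta_n\geqslant c>0$. Along this subsequence, (22) gives

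$$\liminf\mathbb P(Z_n(X_{n+1})>0)>\tfrac12,\qquad\limsup\mathbb P(r(X_{n+1})\in I_n)\leqslant\mathbb P(|W+c|\leqslant z)<\mathbb P(|W|\leqslant z).$$

*Corollary 4.1(ii).* Here $\sqrt m\,R^{-p-1}\to\infty$. By (22), the coverage tends to zero along $(n_j)$.

*Corollary 4.2.* We have $a(n)^{2s}\asymp N^{4(p+1)(b-1)}$. If this exponent is at least $1$, Corollary 4.1(i) applies to every $m_n=\mathrm o(N)$. Otherwise take $m_n=N^u$ with $4(p+1)(b-1)<u<1$, and apply Corollary 4.1(ii).

*Theorem 5.1(ii).* For each $n$, take one block followed by independent pairs. This sequence belongs to $\mathcal P$. By (22) and $M_1^2\leqslant M_2$, with probability at least $\mathbb P(W\geqslant1)-\mathrm o(1)$,

$$\hat r(X_{n+1})\geqslant\frac{1+\theta_n(X_{n+1})}{2\sqrt m}\geqslant c\big(m^{-1/2}+R^{-p-1}\big).$$

Since $r=0$, the lower bound follows. ∎

## References

[1] E. Beutner, A. Heinemann, S. Smeekes, A justification of conditional confidence intervals, Electron. J. Stat. 15 (2021); arXiv:1710.00643.

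[2] C. Borell, Convex measures on locally convex spaces, Ark. Mat. 12 (1974) 239–252.

[3] H. Dehling, A note on a theorem of Berkes and Philipp, Z. Wahrsch. Verw. Gebiete 62 (1983) 39–42.

[4] H. Dehling, W. Philipp, Almost sure invariance principles for weakly dependent vector-valued random variables, Ann. Probab. 10 (1982) 689–701.

[5] L. Delsol, CLT and $\mathbb L^q$ errors in nonparametric functional regression, C. R. Acad. Sci. Paris, Ser. I 345 (2007) 411–414.

[6] L. Delsol, Advances on asymptotic normality in non-parametric functional time series analysis, Statistics 43 (2009) 13–33.

[7] S. Dereich, Small ball probabilities around random centers of Gaussian measures and applications to quantization, J. Theoret. Probab. 16 (2003) 427–449.

[8] F. Ferraty, A. Goia, P. Vieu, Functional nonparametric model for time series: a fractal approach for dimension reduction, Test 11 (2002) 317–344.

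[9] F. Ferraty, A. Laksaci, A. Tadj, P. Vieu, Rate of uniform consistency for nonparametric estimates with functional variables, J. Statist. Plann. Inference 140 (2010) 335–352.

[10] F. Ferraty, P. Vieu, Nonparametric Functional Data Analysis, Springer, New York, 2006.

[11] C.-K. Ing, C.-Z. Wei, On same-realization prediction in an infinite-order autoregressive process, J. Multivariate Anal. 85 (2003) 130–155.

[12] A.E. Ingham, A note on Fourier transforms, J. London Math. Soc. 9 (1934) 29–32.

[13] E. Masry, Nonparametric regression estimation for dependent functional data: asymptotic normality, Stochastic Process. Appl. 115 (2005) 155–177.

[14] D.H. Matsuoka, H. da Silva Torrent, Strong consistency of the local linear estimator for a generalized regression function with dependent functional data, arXiv:2603.04690 (2026).
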